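# Comparing Two Categorical Gini Correlations in Any Dimension and with Many Classes: Non-degeneracy and Berry–Esseen Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the normal approximation for the difference of two categorical Gini correlations (CGCs), which Hewage and Sang use to compare predictor groups in classification. We show that their limit theorem fails under its stated conditions, and we replace it by three results. First, if the predictors have a joint density, the asymptotic variance is positive exactly when at least one CGC is nonzero. Second, the jackknife-studentized statistic satisfies a Berry–Esseen bound that does not involve the dimensions, and the number of classes may grow as fast as $n/\log n$. Third, for fixed class sizes, a bias-corrected jackknife attains the optimal rate $n^{-1/2}$ with any number of classes of at least four observations each. The last bound also covers degenerate cases, where one spectral ratio decides whether the limit is normal.

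## 1 Introduction

Classification problems in genomics, ecology and speech recognition often involve many labels, few observations per label and high-dimensional predictors. Before a classifier is fitted, it is useful to know which of two predictor groups is more strongly associated with the label. A test for this purpose should have checkable assumptions, and it should stay accurate as the problem grows.

The categorical Gini correlation (CGC) of Dang *et al.* [4] measures such association. Let $Z\in\{1,\dots,K\}$, with $K\ge2$ and $P(Z=k)=p_k>0$. Let $X\in\mathbb R^p$ have distribution $F$, and distribution $F_k$ given $Z=k$. With independent pairs $(X,X')$ from $F$ and $(X^{(k)},X^{(k)\prime})$ from $F_k$, the CGC of $X$ and $Z$ is
$$\rho_1=1-\frac{\sum_kp_k\Delta_{1,k}}{\Delta_1},\qquad \Delta_1=E|X-X'|,\quad \Delta_{1,k}=E|X^{(k)}-X^{(k)\prime}|.$$
It lies in $[0,1]$ and vanishes exactly under independence. For a second predictor $Y\in\mathbb R^q$, define $G,G_k,\Delta_2,\Delta_{2,k}$ and $\rho_2$ likewise.

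Hewage and Sang [8] test $\rho_1=\rho_2$ using the difference $D_n$ of the sample CGCs. Their Theorem 2.1 asserts that the standardized difference is asymptotically normal under the null, for fixed $p,q,K$, provided that:

- **C1.** $E|X|^2+E|Y|^2<\infty$;
- **C2.** the class proportions converge to positive limits;
- **C3.** $\max\{\rho_1,\rho_2\}>0$;
- **C4.** there are no constants $a,b$ with $Y=aX+b$ almost surely.

Their proof neglects the fluctuation of the estimated denominators, which contributes at first order. It also deduces a positive variance from C4. Example 3.1 below shows that this deduction, and the theorem itself, are false.

Several lines of earlier work are related. Bounliphone *et al.* [2] compare two kernel dependence measures. For one CGC, Sang and Dang [16] prove normality under independence when the dimension and all class sizes diverge. Zhan and Hart [19] test the homogeneity of many small samples. Berry–Esseen bounds for studentized one-sample non-degenerate $U$-statistics are given in [9, 13], under weaker moment conditions than ours. Normal limits under degeneracy go back to de Jong [10], among others. Le Minh [12] proves limit theorems across degeneracy regimes for row-column exchangeable arrays, using a bias-corrected jackknife.

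As to positivity of the variance, Wei *et al.* [18] observe that a two-sample kernel statistic can be degenerate even when the distributions differ. Rigidity of critical points of the energy distance is studied in [1, 15], and the idea of applying iterated Laplacians to distance potentials comes from that literature. Our problem leads to a system of $K$ equations between potentials of measures of unequal mass.

The contributions of this paper are:

- A proof that, for every joint density in every dimension, C3 is necessary and sufficient for a positive asymptotic variance (Theorem 2.1).
- A corrected limit theorem for the statistic of [8], with an error bound, in which $p$, $q$ and $K$ may grow (Theorem 2.2).
- A Berry–Esseen bound for fixed class sizes that assumes none of C2–C4, with a matching criterion for normality (Theorem 2.3).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_t$ for the $L^t$ norm and $\Phi$ for the standard normal distribution function. We put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $d_\Phi(T)=\sup_t|P(T\le t)-\Phi(t)|$. The letter $C$ denotes an absolute constant that may change from line to line. A statistic that is undefined, or whose variance estimate is not positive, is set to zero.

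Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2 Comparing two categorical Gini correlations

Assume C1 and $\Delta_1,\Delta_2>0$. Let $H_k$ be the law of $(X,Y)$ given $Z=k$. With $\delta=\rho_1-\rho_2$, the hypotheses are
$$\mathcal H_0:\delta=0\quad\text{vs.}\quad\mathcal H_1:\delta>0 .$$
For observations $\xi_i=(X_i,Y_i,Z_i)$, $i\le n$, let $I_k=\{i:Z_i=k\}$ have size $n_k$. Put $d^1_{ij}=|X_i-X_j|$ and $d^2_{ij}=|Y_i-Y_j|$. Put $w_{ij}=2/\{n(n_k-1)\}$ if $i,j\in I_k$, and $w_{ij}=0$ if $Z_i\ne Z_j$. The estimators of [8] are, for $s=1,2$,
$$\hat\Delta_s=\binom n2^{-1}\sum_{i<j}d^s_{ij},\qquad \hat\Omega_s=\sum_{i<j}w_{ij}d^s_{ij},\qquad \hat\rho_s=1-\frac{\hat\Omega_s}{\hat\Delta_s},\qquad D_n=\hat\rho_1-\hat\rho_2 .$$

### 2.1 Non-degeneracy of the CGC Difference

Let $g_1(x)=E|x-X|$ and $g_{1,k}(x)=E|x-X^{(k)}|$. The influence function of $\hat\rho_1$, including the effect of the denominator, is
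$$\psi_1(x,k)=\frac{(1-\rho_1)\{2g_1(x)-\Delta_1\}-2g_{1,k}(x)+\Delta_{1,k}}{\Delta_1}.$$
Define $g_2$ and $\psi_2$ in the same way from $Y$, and set
$$\psi=\psi_1(X,Z)-\psi_2(Y,Z),\qquad \tau^2=E\psi^2,\qquad \tau_w^2=E\,\mathrm{var}(\psi\mid Z)\le\tau^2 .$$
The variance $\tau^2$ is the relevant one for random class sizes, and $\tau_w^2$ for fixed class sizes.

**Theorem 2.1.**

(a) *If $(X,Y)$ has a Lebesgue density, then*
$$\tau_w>0\iff\tau>0\iff\max\{\rho_1,\rho_2\}>0 .$$

(b) *More generally, $\tau_w>0$ whenever $\rho_1>0$, $X$ has a density, and $H_k\ll F_k\otimes G_k$ for all $k$.*

(c) *If $H_k\ge\beta\nu$ for all $k$, where $\beta>0$ and $\nu$ is a probability measure, then*
$$\tau_w^2\ge4\beta\,\mathrm{var}_\nu\{\rho_1g_1(X)/\Delta_1-\rho_2g_2(Y)/\Delta_2\}.$$

**Remark 2.1.** Parts (a) and (b) need no smoothness of the densities and no condition on their supports. Part (c) covers the added-value test of [8], in which $Y$ is a proper subvector of $X$. Suppose there that $\rho_1>0$ and that the $F_k$ have densities which are all positive on a set of positive measure. Take $\nu$ proportional to their minimum. The function $g_1$ is strictly convex, since $p\ge2$ and $F$ charges no line. So on each line along which $Y$ is constant, the function in (c) takes each value at most twice. Its level sets are therefore null, and $\tau_w>0$.

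### 2.2 Asymptotic Normality with Random Class Sizes

Let the $\xi_i$ be i.i.d. Their law, including $p$, $q$ and $K$, may depend on $n$. As in [8], let
$$\widehat M=\frac{n-1}{n}\sum_i\big(D_{(i)}-\bar D_{(\cdot)}\big)^2$$
be the jackknife variance, where $D_{(i)}$ is computed without $\xi_i$. Define
$$p_*=\min_kp_k,\qquad \pi_n=\sum_ke^{-np_k/8},\qquad \kappa_t=\frac{\|X-X'\|_t}{\Delta_1}+\frac{\|Y-Y'\|_t}{\Delta_2}.$$

**Theorem 2.2.** *Let $\tau>0$, and let $\delta$ be arbitrary.*

(a) *Suppose that $\pi_n\to0$, that $\kappa_2^2/(\tau\sqrt{np_*})\to0$, and that $\tau^{-2}E[\psi^2;|\psi|>\epsilon\tau\sqrt n]\to0$ for every $\epsilon>0$. Then $n\widehat M/\tau^2\to1$ in probability, and $(D_n-\delta)/\widehat M^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

(b) *If $\kappa_4<\infty$, then for every $n$,*
$$d_\Phi\Big(\frac{D_n-\delta}{\widehat M^{1/2}}\Big)\le C\Big\{\frac{\|\psi\|_4^2}{\tau^2\sqrt n}+\frac{\kappa_4^2}{\tau\sqrt{np_*}}+\pi_n\Big\}.$$

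For equally likely classes, $\pi_n\to0$ whenever $K\le n/(8\log n)$. For a fixed law with $\tau>0$, all the conditions of (a) follow from C1. Together with Theorem 2.1, this gives a correct form of the limit theorems of [8].

**Corollary 2.1.** *Fix a law under which $(X,Y)$ has a density and C1 and C3 hold. The test that rejects when $D_n>z_\alpha\widehat M^{1/2}$ has asymptotic size $\alpha$ and is consistent. With finite fourth moments, its size error is $O(n^{-1/2})$.*

### 2.3 Bias-Corrected Jackknife with Fixed Class Sizes

Now let the labels be fixed, as in the simulations of [8]. The pairs $(X_i,Y_i)$ are independent, with law $H_k$ for $i\in I_k$, and the CGCs are defined with $p_k=n_k/n$. Direct calculation gives
$$\mu_s:=E\hat\Delta_s=\frac{n-1+\rho_s}{n-1}\Delta_s,\qquad \bar\rho_s:=1-\frac{E\hat\Omega_s}{\mu_s}=\frac{n\rho_s}{n-1+\rho_s}.$$
We center at $\delta_n=\bar\rho_1-\bar\rho_2$. This number is exactly zero under $\mathcal H_0$, has the sign of $\delta$, and is within $1/n$ of $\delta$. Define the arrays
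$$a^s_{ij}=\Big\{(1-\bar\rho_s)\binom n2^{-1}-w_{ij}\Big\}\frac{d^s_{ij}}{\mu_s},\qquad b^s_{ij}=\binom n2^{-1}\frac{d^s_{ij}}{\mu_s},\qquad a=a^1-a^2 .$$
Let $\hat a$ be $a$ with $(\bar\rho_s,\mu_s)$ replaced by $(\hat\rho_s,\hat\Delta_s)$.

The jackknife counts second-order variance at least twice [5], which matters when classes are small. We remove this bias as follows. Let $\omega_{ij}=(n_k-1)/(n_k-2)$ if $i,j\in I_k$, and $\omega_{ij}=1$ if $Z_i\ne Z_j$. For a symmetric array $f$:

**Step 1.** Compute $r_i=\sum_{j\ne i}\omega_{ij}f_{ij}$, the class means $\bar r_k$, and
$$J(f)=\sum_k\frac{n_k}{n_k-1}\sum_{i\in I_k}(r_i-\bar r_k)^2 .$$

**Step 2.** Let $t_{kl}$ be the average of $\frac14(f_{ij}-f_{i'j}-f_{ij'}+f_{i'j'})^2$ over four distinct indices $i,i'\in I_k$ and $j,j'\in I_l$. Put
$$B(f)=\sum_{i<j}(2\omega_{ij}-1)\,t_{Z_iZ_j}.$$

**Step 3.** Put $V(f)=J(f)-B(f)$, $\hat\sigma^2=V(\hat a)$ and $T_n=(D_n-\delta_n)/\hat\sigma$.

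To state the bound, let $f$ be one of $a,a^s,b^s$ and write the Hoeffding decomposition
$$W=\sum_{i<j}(f_{ij}-Ef_{ij})=\sum_i\ell_i(\xi_i)+\sum_{i<j}h_{ij}(\xi_i,\xi_j).\tag{1}$$
Each term is centered in each of its arguments, and $h_{ji}$ denotes the same random variable as $h_{ij}$. Define
$$\sigma^2(f)=EW^2,\quad m_i=\|\ell_i\|_4^2+\sum_{j\ne i}\|h_{ij}\|_4^2,\quad m(f)=\Big(\sum_im_i^2\Big)^{1/2},\quad N(f)^2=\sigma^2(f)+m(f).$$
Let $\mathcal A_f$ be the self-adjoint operator on $\bigoplus_iL^2(\text{law of }\xi_i)$ given by
$$(\mathcal A_f\phi)_i(x)=\sum_{j\ne i}E\{h_{ij}(x,\xi_j)\phi_j(\xi_j)\}.$$
With $\sigma=\sigma(a)$, put
$$L=\frac{m(a)}{\sigma^2},\qquad \lambda=\frac{\|\mathcal A_a\|_{\rm op}}{\sigma},\qquad \eta=\sum_{s=1}^2N(b^s)\Big\{1+\frac{N(a^s)}\sigma\Big\}.$$
Here $L$ is a Lyapunov ratio, $\lambda$ measures the largest quadratic component, and $\eta$ measures the nonlinearity of the two ratios.

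**Theorem 2.3.** *Suppose that $E|X|^4+E|Y|^4<\infty$, that $n_k\ge4$ for all $k$, and that $\sigma>0$.*

(a) *For all $p,q,K$ and all class sizes,*
$$d_\Phi(T_n)+d_\Phi\Big(\frac{D_n-\delta_n}\sigma\Big)\le C(L+\lambda+\eta).$$
*If the right side tends to zero, then $\hat\sigma/\sigma\to1$ in probability.*

(b) *Along any sequence with $L+\eta\to0$, we have $(D_n-\delta_n)/\sigma\xrightarrow{d}\mathcal N(0,1)$ if and only if $\lambda\to0$.*

Thus the test that rejects when $D_n/\hat\sigma>z_\alpha$ has size error at most $C(L+\lambda+\eta)$. When this tends to zero, its power is $\Phi(\delta_n/\sigma-z_\alpha)+o(1)$.

**Corollary 2.2.** *Suppose that $\tau_w>0$ and that, for some $\kappa\ge1$ and all $k$,*
$$n_k\ge4,\qquad \|X^{(k)}-X^{(k)\prime}\|_4\le\kappa\Delta_1,\qquad \|Y^{(k)}-Y^{(k)\prime}\|_4\le\kappa\Delta_2 .\tag{2}$$
*Then*
$$d_\Phi(T_n)\le\frac{C\kappa^3}{\tau_w^2\sqrt n}.$$

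**Remark 2.2.** The bound is the same for two classes, for $n/4$ classes, and for any mixture of large and small classes. Under i.i.d. sampling it applies conditionally on the labels, to the CGCs with weights $n_k/n$.

## 3 Examples

**Example 3.1 (C1–C4 do not imply normality).** Let $K=2$ and $p_1=p_2=1/2$. In class 1 let $X=Y=0$. In class 2 let $X$ and $Y$ be independent and uniform on $\{-1,1\}$. Then $\rho_1=\rho_2=1/3$, and C1–C4 hold. Since $|x-x'|=1-xx'$ on $\{-1,1\}$,
$$1-\hat\rho_1=\frac{(n-1)U}{2n_1+(n_2-1)U},\qquad U=1-\frac{(\sum_{i\in I_2}X_i)^2-n_2}{n_2(n_2-1)},$$
and likewise for $Y$. As $U\to1$ and $n_2/n\to1/2$, the derivative of the first fraction in $U$ tends to $4/9$. Hence, for random or fixed class sizes,
$$nD_n\xrightarrow{d}\tfrac89(N_1^2-N_2^2),$$
where $N_1,N_2$ are independent standard normal variables. This limit is not normal. By convergence of types, no deterministic standardization of $D_n$ tends to $\mathcal N(0,1)$. So Theorem 2.1 of [8] fails, and the density assumption in our Theorem 2.1(a) cannot simply be dropped.

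**Example 3.2 (The rate $n^{-1/2}$ is optimal).** Replace $\{-1,1\}$ by $\{0,1\}$ in Example 3.1. Again $\rho_1=\rho_2=1/3$, but now $\psi=\frac{16}9(X-Y)$, so $\tau_w>0$. We have $D_n=0$ whenever $\sum X_i=\sum Y_i$. Given the labels, this event has probability $\binom{2n_2}{n_2}4^{-n_2}\ge1/(2\sqrt n)$. Both studentized statistics therefore have $d_\Phi\ge1/(4\sqrt n)$.

**Example 3.3 (Normality without C3).** Let the classes have equal fixed sizes, let $H_1=\dots=H_K$, and assume (2). Then $\rho_1=\rho_2=0$. Let $\tilde d^s$ be the doubly centered version of $d^s/\Delta_s$, and suppose that $h=\tilde d^1-\tilde d^2\ne0$. Regard $h$ also as an integral operator, and put
$$\gamma=\frac{\|\tilde d^1\|_4+\|\tilde d^2\|_4}{\|h\|_2},\qquad d_{\rm eff}=\frac{\|h\|_2^2}{\|h\|_{\rm op}^2}\ge1 .$$
The coefficients $c_{ij}=\binom n2^{-1}-w_{ij}$ satisfy
$$\sum_{j\ne i}c_{ij}=0,\qquad\sum_{j\ne i}|c_{ij}|\le\frac4n,\qquad\sum_{j\ne i}c_{ij}^2=\frac4{n^2}\Big(\frac1{n/K-1}-\frac1{n-1}\Big).$$
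So for the array $a$ we have $\ell_i=0$, $h_{ij}=c_{ij}h$ and $\sigma^2\ge K\|h\|_2^2/n^2$. Also $\|\mathcal A_a\|_{\rm op}\le4\|h\|_{\rm op}/n$, $L\le2\gamma^2/\sqrt n$ and $N(a^s)\le C\gamma\sigma$. The proof of Corollary 2.2 gives $N(b^s)\le C\kappa/\sqrt n$. Hence
$$d_\Phi(T_n)\le C\Big\{\frac{\gamma^2+\gamma\kappa}{\sqrt n}+\frac1{\sqrt{Kd_{\rm eff}}}\Big\}.$$
For bounded $\gamma$ and $\kappa$, the same test is valid without C3 once either $K$ or the effective dimension $d_{\rm eff}$ diverges.

## 4 Conclusions and Future work

For predictors with a joint density, the difference of two sample CGCs is first-order degenerate only when both predictors are independent of the label. The accuracy of its normal approximation depends on the dimensions only through moment and variance ratios. With fixed class sizes and a corrected jackknife, the number of classes is unrestricted as well.

Some questions remain. Our rates use fourth moments, and third moments may suffice. We do not claim that the dependence on $p_*$ in Theorem 2.2(b) is optimal. We give no calibration for the non-normal case of Theorem 2.3(b), and we have not studied the corrected test by simulation.

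## 5 Appendix

### Proof of Theorem 2.1

For a measure $\nu$ on $\mathbb R^p$, write $P_t\nu(x)=\int|x-y|^t\nu(dy)$. We use two classical facts.

- **(F1)** The gradient of a function in $W^{1,1}_{\rm loc}$ vanishes almost everywhere on each of its level sets [6, Lemma 7.7]. Applying this twice, the Laplacian of a function in $W^{2,1}_{\rm loc}$ vanishes almost everywhere on each level set.
- **(F2)** The domination principle [11, Theorems 1.27 and 1.29]. Let $t=\alpha-p$, where $0<\alpha\le2$ and $\alpha<p$. Let $\nu,\nu'$ be finite positive measures with $\int P_t\nu\,d\nu<\infty$. If $P_t\nu\le P_t\nu'$ holds $\nu$-almost everywhere, then it holds everywhere.

*Part (b).* Suppose that $\tau_w=0$, and put $\theta=1-\rho_1\in[0,1)$. For each $k$ there is a constant $c_k$ with $\psi_1(X,k)=\psi_2(Y,k)+c_k$, $H_k$-almost surely. Under $F_k\otimes G_k$ the two sides are independent. So the event that they agree at a value which is not an atom of the right side is null for $F_k\otimes G_k$, and hence for $H_k$. Thus $\psi_1(\cdot,k)$ takes countably many values $F_k$-almost surely.

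Let $f_k$ and $f$ be the densities of $F_k$ and $F$. We have shown that, up to a Lebesgue null set, $\{f_k>0\}$ is covered by countably many level sets of $P_1(F_k-\theta F)$.

If $p=1$, this function has second derivative $2(f_k-\theta f)$. By (F1), $f_k=\theta f$ almost everywhere on $\{f_k>0\}$. Integration gives $1\le\theta$, a contradiction.

Let $p\ge2$. For $2-p<t\le1$, the kernel $|x|^t$ belongs to $W^{2,1}_{\rm loc}$. Its first and second derivatives are bounded outside the unit ball, and its Laplacian is $t(t+p-2)|x|^{t-2}$. By Fubini's theorem, $P_t(F_k-\theta F)$ belongs to $W^{2,1}_{\rm loc}$ and has Laplacian
$$t(t+p-2)\,P_{t-2}(F_k-\theta F).$$
The constant is nonzero for odd $t>2-p$. Start at $t=1$ and apply (F1) repeatedly, lowering $t$ by 2 as long as $t>2-p$. This gives
$$P_tF_k=\theta P_tF\quad\text{almost everywhere on }\{f_k>0\},$$
where now $t=1-p$ if $p$ is even and $t=2-p$ if $p$ is odd. Both exponents are covered by (F2).

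Let $\nu_j$ be the restriction of $F_k$ to $\{x:|x|\le j,\ f_k(x)\le j\}$. Then $P_t\nu_j$ is bounded, and $P_t\nu_j\le\theta P_tF$ holds $\nu_j$-almost everywhere. By (F2) and monotone convergence, $P_tF_k\le\theta P_tF$ everywhere. Averaging with weights $p_k$ gives $P_tF\le\theta P_tF$. This is impossible, since $0<P_tF<\infty$ almost everywhere.

*Part (a).* A joint density implies $H_k\ll F_k\otimes G_k$. By (b) and symmetry, C3 implies $\tau_w>0$, and hence $\tau>0$. If $\rho_1=\rho_2=0$, then $F_k=F$ and $G_k=G$ for all $k$, so $\psi=0$.

*Part (c).* Put $\psi^{(k)}=\psi_1(X,k)-\psi_2(Y,k)$. We have $\mathrm{var}_{H_k}\ge\beta\,\mathrm{var}_\nu$, and the variance is convex. Hence
$$\tau_w^2\ge\beta\sum_kp_k\mathrm{var}_\nu\psi^{(k)}\ge\beta\,\mathrm{var}_\nu\sum_kp_k\psi^{(k)}.$$
Finally, $\sum_kp_k\psi_s(\cdot,k)$ equals $-2\rho_sg_s/\Delta_s$ plus a constant. ∎

### Three lemmas

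Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates. Write $E_i$ for integration over $\xi_i$, and $\partial_i=1-E_i$. Let $\phi^{(i)}$ be $\phi$ with $\xi_i$ replaced by an independent copy, and put $\nabla_i\phi=\phi-\phi^{(i)}$. A statistic has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates.

The operator $\partial_i$ is the orthogonal projection onto the Hoeffding components that involve $\xi_i$. This gives the following facts; for (H2), apply Cauchy–Schwarz within each component.

- **(H1)** $\mathrm{var}\,\phi\le\sum_i\|\partial_i\phi\|_2^2=\frac12\sum_i\|\nabla_i\phi\|_2^2$. The sum is at most $d\,\mathrm{var}\,\phi$ if $\phi$ has degree at most $d$.
- **(H2)** $\|\sum_i\partial_i\phi_i\|_2^2\le\sum_{i,j}\|\partial_j\phi_i\|_2^2$.
- **(H3)** $\|\partial_j\phi\|_2\le\|\phi-\phi'\|_2$ whenever $\phi'$ does not depend on $\xi_j$.

For a real or vector statistic $R$, define the norm
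$$\|R\|_*^2=\|R\|_2^2+\tfrac12\sum_i\|\nabla_iR\|_2^2 .$$
Then $\|\,|R|\,\|_*\le\|R\|_*$. Also $\|R\|_*\le\sqrt5\|R\|_2$ if $R$ has degree at most four.

Let $W$ be any statistic given by the right side of (1), with terms in $L^4$. Define $\sigma,m_i,m,N,\mathcal A$ from it as in Section 2.3. The Hilbert–Schmidt norm satisfies $\|\mathcal A\|_{\rm HS}^2\le2\sigma^2$. A *multiplier* $c$ is one of the arrays $c_{ij}=1$, $c_{ij}=\frac12$ or, for fixed class sizes, $c_{ij}=\omega_{ij}$. Put
$$u_i^c=\ell_i+\sum_{j\ne i}c_{ij}h_{ij}.$$
Given $\xi_i$, the $h_{ij}$ are independent and centered. Expanding the fourth power of their sum gives $\|u_i^c\|_4^2\le Cm_i$, and the same holds if some terms are deleted.

**Lemma 5.1.** *Let $c,c'$ be multipliers. Let $z_i$ have degree at most two, with $\partial_iz_i=u_i^{c'}$ and $\|z_i\|_4^2\le Cm_i$. Then $\sum_iu_i^cz_i$ and $\sum_iE_i(u_i^cu_i^{c'})$ both have mean*
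$$\sum_iE\ell_i^2+\sum_{i\ne j}c_{ij}c'_{ij}Eh_{ij}^2$$
*and standard deviation at most $C(m+\sigma\|\mathcal A\|_{\rm op})$.*

**Proof.** Since $E_iu_i^c=0$, we have $E_i(u_i^cz_i)=E_i(u_i^cu_i^{c'})$. So the two sums differ by $\sum_i\partial_i(u_i^cz_i)$. This has mean zero, and $L^2$ norm at most $Cm$ by (H1) and (H2).

Let $\mathcal A^c$ be the operator with kernels $c_{ij}h_{ij}$. If $\Pi_k$ projects onto the coordinates in $I_k$, then $\mathcal A^\omega=\mathcal A+\sum_k(n_k-2)^{-1}\Pi_k\mathcal A\Pi_k$. Hence the operator and Hilbert–Schmidt norms of each $\mathcal A^c$ are at most $3/2$ times those of $\mathcal A$. With $\ell=(\ell_i)$,
$$\sum_iE_i(u_i^cu_i^{c'})=\sum_iE\ell_i^2+\sum_j\{(\mathcal A^c+\mathcal A^{c'})\ell\}_j(\xi_j)+\sum_j\sum_{i\ne j}c_{ij}c'_{ij}E_ih_{ij}^2+\sum_{j\ne j'}(\mathcal A^c\mathcal A^{c'})_{jj'}(\xi_j,\xi_{j'}),$$
where the last summand is the $(j,j')$ kernel of the product operator. The second and third terms are sums of independent variables indexed by $j$. Their variances are at most $C\sigma^2\|\mathcal A\|_{\rm op}^2$ and $Cm^2$. The last kernels are centered in each argument, so their sum has variance at most $2\|\mathcal A^c\mathcal A^{c'}\|_{\rm HS}^2\le C\sigma^2\|\mathcal A\|_{\rm op}^2$. ∎

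Put $\alpha_i=\nabla_iu_i^c$ for $c\equiv\frac12$, and $\beta_i=\nabla_iu_i^c=\nabla_iW$ for $c\equiv1$. For $c\equiv\frac12$ we have $W=\sum_iu_i^c$. Exchanging $\xi_i$ with its copy therefore gives
$$E(W\phi)=\tfrac12\sum_iE(\alpha_i\nabla_i\phi),\qquad\phi\in L^{4/3}.\tag{3}$$
Moreover,
$$E(\nabla_iu_i^c\,\nabla_iu_i^{c'}\mid\xi)=u_i^cu_i^{c'}+E_i(u_i^cu_i^{c'}).\tag{4}$$
Let $A^2=\sum_iE(\alpha_i^2+\beta_i^2\mid\xi)$. Lemma 5.1 and (4) give $\|A\|_4\le CN$. Take $\phi=W^3$ in (3) and use $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$. This gives $EW^4\le E(A^2W^2)$, so
$$\|W\|_4\le\|A\|_4\le CN.\tag{5}$$

The next lemma absorbs both the ratios and the studentization. Its proof uses the monotonicity argument of Shao and Zhang [17]; see also [20].

**Lemma 5.2.** *Let $\sigma=1$, and let $R\ge0$ be a statistic. If $|T-W|\le R(1+|W|)$ on $\{R\le1\}$, then*
$$d_\Phi(T)\le C(m+\|\mathcal A\|_{\rm op}+\|R\|_*).$$

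**Proof.** We may assume $m\le1$, so that $N\le C$. Let $\zeta=\pm R(1+|W|)$ and $W_\pm=W+\zeta$. Then $W_-\le T\le W_+$ except with probability at most $ER$. It suffices to bound $d_\Phi(W_\pm)$.

Fix $t$, and let $f$ be the bounded solution of Stein's equation $f'(x)-xf(x)=1\{x\le t\}-\Phi(t)$. By [3, Lemma 2.3], $|f|$, $|f'|$ and $|xf(x)|$ are at most 1, and $xf(x)$ is nondecreasing. So $\chi(x)=xf(x)+1\{x>t\}$ is nondecreasing, $|\chi|\le2$, and
$$|f(x)-f(y)-(x-y)f'(x)|\le(x-y)\{\chi(x)-\chi(y)\}.$$
By (3), $E\{Wf(W_\pm)\}$ differs from $\frac12\sum_iE\{\alpha_i(\nabla_iW_\pm)f'(W_\pm)\}$ by at most
$$\tfrac12\sum_iE\{|\alpha_i|(\nabla_iW_\pm)\nabla_i\chi(W_\pm)\}=\sum_iE\{|\alpha_i|(\nabla_iW_\pm)\chi(W_\pm)\}.$$
The equality again follows by exchange. Since $\nabla_iW_\pm=\beta_i+\nabla_i\zeta$, Stein's equation gives
$$d_\Phi(W_\pm)\le E|1-\Gamma|+2E\Big|\sum_i\phi_i\Big|+E|\zeta|+\tfrac52\sum_iE|\alpha_i\nabla_i\zeta|,$$
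where $\Gamma=\frac12\sum_iE(\alpha_i\beta_i\mid\xi)$ and $\phi_i=E(|\alpha_i|\beta_i\mid\xi)$.

By (4) and Lemma 5.1, $E\Gamma=1$ and the first term is at most $C(m+\|\mathcal A\|_{\rm op})$.

For the second term, antisymmetry gives $E_i\phi_i=0$, and $\|\phi_i\|_2\le Cm_i$. For $j\ne i$, deleting $h_{ij}$ from $\alpha_i$ and $\beta_i$ makes $\phi_i$ free of $\xi_j$. This changes $\phi_i$ by at most $Cm_i^{1/2}\|h_{ij}\|_4$ in $L^2$. By (H2) and (H3), $\|\sum_i\phi_i\|_2\le Cm$.

The third term is at most $2\|R\|_2$. For the fourth,
$$|\nabla_i\zeta|\le(1+|W|)|\nabla_iR|+R^{(i)}|\beta_i|.$$
Put $A_R^2=\sum_iE\{(\nabla_iR)^2\mid\xi\}$. By exchange and Cauchy–Schwarz,
$$\sum_iE|\alpha_i\nabla_i\zeta|\le E\{(1+|W|)AA_R\}+E(RA^2).$$
By Hölder's inequality and (5), this is at most $C\|R\|_*$. ∎

**Lemma 5.3.** *In the setting of Theorem 2.3, let $f$ be one of $a,a^s,b^s$. Then $EV(f)=\sigma^2(f)$ and $E\{J(f)+B(f)\}\le5\sigma^2(f)$. Both $J(f)$ and $B(f)$ have standard deviation at most $C\{m(f)+\sigma(f)\|\mathcal A_f\|_{\rm op}\}$.*

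**Proof.** For $i\in I_k$ and $j\in I_l$, write $f_{ij}=Ef_{ij}+\gamma_{kl}(\xi_i)+\gamma_{lk}(\xi_j)+h_{ij}$. Then
$$\ell_i=(n_k-1)\gamma_{kk}(\xi_i)+\sum_{l\ne k}n_l\gamma_{kl}(\xi_i),$$
and
$$\sum_{j\in I_k\setminus\{i\}}\{\gamma_{kk}(\xi_i)+\gamma_{kk}(\xi_j)\}=(n_k-2)\gamma_{kk}(\xi_i)+\sum_{j\in I_k}\gamma_{kk}(\xi_j).$$
So $r_i-u_i^\omega$ is the same for all $i\in I_k$. Therefore
$$J(f)=\sum_iu_i^\omega z_i,\qquad z_i=u_i^\omega-\frac1{n_k-1}\sum_{j\in I_k\setminus\{i\}}u_j^\omega\quad(i\in I_k).$$
Within class $k$ we have $\omega_{ij}\{1-1/(n_k-1)\}=1$, so $\partial_iz_i=\ell_i+\sum_{j\ne i}h_{ij}$. Also $\|z_i\|_4^2\le Cm_i$, because $m_i$ is constant on classes. Lemma 5.1 now bounds the standard deviation of $J(f)$ and gives
$$EJ(f)=\sum_iE\ell_i^2+2\sum_{i<j}\omega_{ij}Eh_{ij}^2 .$$

The double difference in Step 2 equals $h_{ij}-h_{i'j}-h_{ij'}+h_{i'j'}$, and these four terms are orthogonal. So $EB(f)=\sum_{i<j}(2\omega_{ij}-1)Eh_{ij}^2$. As $\omega_{ij}\le3/2$, both claims about means follow.

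A given $i\in I_k$ occurs in at most a fraction $4/n_k$ of the terms averaged in $t_{kl}$. Each term has $L^2$ norm at most $4\|h_{ij}\|_4^2$, where $j\in I_l\setminus\{i\}$. The coefficient of $t_{kl}$ in $B(f)$ is at most $2n_kn_l$. Hence $\|\partial_iB(f)\|_2\le Cm_i$, and (H1) completes the proof. ∎

### Proof of Theorem 2.2

If $np_*<6$, then $\pi_n>1/e$, so we may assume $np_*\ge6$. By Chernoff's bound, the event $\mathcal E=\{n_k>np_k/2\text{ for all }k\}$ has probability at least $1-\pi_n$. On $\mathcal E$ we have $n_k\ge4$ and $n_k-2\ge np_k/4$.

Put $S_s=\{(1-\rho_s)\hat\Delta_s-\hat\Omega_s\}/\Delta_s$, $e_s=\hat\Delta_s/\Delta_s-1$ and $U=(S_1,S_2,e_1,e_2)$. Then
$$D_n-\delta=S_1-S_2+\varphi(U),\qquad\varphi(U)=-\frac{S_1e_1}{1+e_1}+\frac{S_2e_2}{1+e_2}.\tag{6}$$

*Decomposition.* For $t=2,4$,
$$\sum_kp_kE|X^{(k)}-X^{(k)\prime}|^t\le2^tE|X-EX|^t\le(2\kappa_t\Delta_1)^t,\tag{7}$$
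and likewise for $Y$. Apply Hoeffding's decomposition [7] to the pooled sample and within each class. On $\mathcal E$, this gives $U=\bar y+U'$, also after any one observation is deleted. Here $\bar y$ is the mean of i.i.d. centered vectors $y_i$ whose first two coordinates are $\psi_1(X_i,Z_i)$ and $\psi_2(Y_i,Z_i)$. By (7) and Jensen's inequality, $\|y_i\|_t\le C\kappa_t$.

Each coordinate of $U'$ is a combination of four remainders, with coefficients in $[-1,1]$. One remainder is
$$Q=\frac1n\sum_{k:n_k\ge2}\frac1{n_k-1}\sum_{i\in I_k}\varrho_i,\qquad\varrho_i=\sum_{j\ne i:\,Z_j=Z_i}\tilde d_{Z_i}(X_i,X_j),$$
where $\tilde d_k(x,x')=\{|x-x'|-g_{1,k}(x)-g_{1,k}(x')+\Delta_{1,k}\}/\Delta_1$. The other three arise by merging all classes into one, by replacing $X$ with $Y$, or both. The bounds below apply to them too.

*Bounds for the remainders.* Let $v_k$ be the second moment of $\tilde d_k$ under $F_k\otimes F_k$. By (7), $\sum_kv_k\le C\kappa_2^2/p_*$. Let the subscript $(i)$ denote deletion of $\xi_i$, and put $Q_i^*=nQ-(n-1)Q_{(i)}$. For $i\in I_k$ and $n_k\ge3$,
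$$Q_i^*=\frac{2\varrho_i}{n_k-2}-\frac{\sum_{j\in I_k}\varrho_j}{(n_k-1)(n_k-2)},\qquad\text{so}\qquad\sum_{i\in I_k}(Q_i^*)^2\le\frac C{(n_k-2)^2}\sum_{i\in I_k}\varrho_i^2 .\tag{8}$$
Given the labels, $\varrho_i^2$ has mean $(n_k-1)v_k$. So $\sum_{i\in I_k}(Q_i^*)^2$ has conditional mean at most $Cv_k$. This also holds if $n_k\le2$, where $Q_i^*=2\varrho_i$. Since $EQ=0$, (H1) and (H3) give $\|Q\|_*^2\le C\sum_kv_k/n^2$.

The vector $(\varrho_i/(n^2p_{Z_i}))_{i\le n}$ has degree two and second moment at most $\sum_kv_k/n^2$. Let $\Theta$ be the Euclidean norm of the list consisting of $Q$, this vector, and their analogues for the other three remainders. Put $\Lambda^2=|\bar y|^2+n^{-2}\sum_i|y_i|^2$, which has degree two. Then
$$\|\Theta\|_*\le\frac{C\kappa_2}{n\sqrt{p_*}},\qquad E\Lambda^2\le\frac{C\kappa_2^2}n,\qquad\|\Lambda^2\|_*\le\frac{C\kappa_4^2}n.\tag{9}$$

*A deterministic inequality.* The jackknife standard error is the seminorm given by
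$$\mathrm{se}(U)^2=\frac{n-1}{n^2}\sum_{i<j}|U_{(i)}-U_{(j)}|^2 .$$
On $\mathcal E$, (8) shows that $|U'|$, $\max_i|U'_{(i)}|$ and $\mathrm{se}(U')$ are at most $C\Theta$. The same three quantities for $\bar y$ are at most $C\Lambda$. On the centered ball of radius $r\le1/2$, the function $\varphi$ is $Cr$-Lipschitz, and $\varphi(0)=0$. Hence, on $\mathcal E$ and when $\Lambda^2+\Theta$ is below a small absolute constant,
$$|D_n-\delta-\bar\psi|+|\widehat M^{1/2}-s_\psi/\sqrt n|\le C(\Lambda^2+\Theta).\tag{10}$$
Here $\bar\psi$ and $s_\psi^2$ are the sample mean and the unbiased sample variance of the $\psi(\xi_i)$.

*Conclusion.* Since $\tau\le C\kappa_2$, we have $\tau/\sqrt n\le C\kappa_2^2/(\tau\sqrt n)$. So in both parts we may assume $\tau/\sqrt n\le C$.

In (a), (9) gives $\Lambda^2+\Theta=o_P(\tau/\sqrt n)$. The Lindeberg condition gives $W=\sqrt n\bar\psi/\tau\xrightarrow{d}\mathcal N(0,1)$ and $s_\psi/\tau\to1$ in probability. Now apply (10).

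In (b), let $T$ be the studentized statistic on $\mathcal E$, and $T=W$ elsewhere. For a large absolute constant $C_0$, put
$$R=C_0\{\sqrt n(\Lambda^2+\Theta)/\tau+|s_\psi^2/\tau^2-1|\}.$$
By (10), $|T-W|\le R(1+|W|)$ on $\{R\le1\}$. For this $W$ we have $\mathcal A=0$ and $m=\|\psi\|_4^2/(\tau^2\sqrt n)$. The statistic $s_\psi^2/\tau^2-1$ has degree two and $L^2$ norm at most $Cm$. Lemma 5.2 and (9) give the stated bound. ∎

### Proof of Theorem 2.3

*Part (a).* Now put $S_s=\sum_{i<j}a^s_{ij}$, $e_s=\sum_{i<j}b^s_{ij}-1$ and $W=(S_1-S_2)/\sigma$. These variables are centered. Equation (6) holds with $\delta_n$ in place of $\delta$, and
$$\hat a^s-a^s=-\frac{e_s}{1+e_s}a^s-\frac{S_s}{(1+e_s)^2}b^s.\tag{11}$$
Both $J$ and $B$ are nonnegative quadratic forms on symmetric arrays. So there is a deterministic linear map $\mathbf v$ with $|\mathbf v(f)|^2=J(f)+B(f)$, and
$$|V(f+f')-V(f)|\le2|\mathbf v(f)||\mathbf v(f')|+|\mathbf v(f')|^2.\tag{12}$$
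By Lemma 5.3, $\|\mathbf v(f)\|_4\le CN(f)$ for $f=a^s$ and $f=b^s$.

Let $R_0$ be the Euclidean norm of the vector with the following blocks, for $s=1,2$:
$$\frac{V(a)}{\sigma^2}-1,\quad\frac{|\mathbf v(a)|^2-E|\mathbf v(a)|^2}{\sigma^2},\quad e_s,\quad\frac{S_se_s}\sigma,\quad\frac{e_s\mathbf v(a^s)}\sigma,\quad\frac{S_s\mathbf v(b^s)}\sigma .$$
This vector has degree at most four. By Lemma 5.3, the first two blocks have $L^2$ norm at most $C(L+\lambda)$. By (5) and Hölder's inequality, the others have $L^2$ norm at most $C\eta$. Hence $\|R_0\|_*\le C(L+\lambda+\eta)$.

Suppose that $R_0$ is below a small absolute constant. Then $|e_s|\le1/2$ and $|\mathbf v(a)|^2\le6\sigma^2$. By (11), $|\mathbf v(\hat a-a)|\le CR_0\sigma$. So (6) and (12) give
$$\Big|\frac{D_n-\delta_n}\sigma-W\Big|+\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le CR_0\le\frac12 .$$
Both $T_n$ and $(D_n-\delta_n)/\sigma$ therefore satisfy the hypothesis of Lemma 5.2 with $R=C_0R_0$, for a large absolute constant $C_0$. This proves the bound. The same display gives the consistency of $\hat\sigma$.

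*Part (b).* Sufficiency follows from (a). For necessity, $\eta\to0$ and (6) show that $W\xrightarrow{d}\mathcal N(0,1)$. We use Lindeberg replacement, as in [14].

Scale so that $\sigma=1$. Expand the terms of (1) in orthonormal bases of the centered $L^2$ spaces of the $\xi_i$. For $i=1,\dots,n$ in turn, replace the basis variables of $\xi_i$ by independent standard normal variables.

A replacement preserves the second moment of each term. It multiplies the fourth moment by at most 3, because the new term is conditionally normal with the same conditional variance. Each term is affected at most twice. So at every stage, the sum $u_i$ of the terms involving $i$ satisfies $\|u_i\|_4^2\le Cm_i$. Its $L^2$ norm never changes, and $\sum_i\|u_i\|_2^2\le2$.

At step $i$, the first two conditional moments of $u_i$ given the other variables are unchanged. By Taylor's formula, the characteristic function at $t$ changes in total by at most
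$$C|t|^3\sum_i\|u_i\|_2\,m_i\le C|t|^3L\to0 .$$
So the Gaussian version of $W$ also tends to $\mathcal N(0,1)$. After diagonalizing $\mathcal A_a$, it has the form
$$\sum_j\{\theta_jN_j+\tfrac12\lambda_j(N_j^2-1)\},$$
where the $\lambda_j$ are the eigenvalues and the $N_j$ are independent standard normal variables. Its eighth moment is bounded, by Gaussian hypercontractivity. Hence its fourth cumulant tends to zero. That cumulant equals $\sum_j(12\theta_j^2\lambda_j^2+3\lambda_j^4)\ge3\lambda^4$. ∎

### Proof of Corollary 2.2

By the triangle inequality and (2), $\|\partial_id^s_{ij}\|_4\le\kappa\Delta_s\le\kappa\mu_s$. In $a^s$ and $b^s$, the coefficients of $d^s_{ij}/\mu_s$ have absolute row sums at most $4/n$. So for each of $a,a^s,b^s$,
$$\|\ell_i\|_4+\sum_{j\ne i}\|h_{ij}\|_4\le C\kappa/n .$$
This gives $m\le C\kappa^2n^{-3/2}$ and $N\le C\kappa n^{-1/2}$. By Schur's test, it also gives $\|\mathcal A\|_{\rm op}\le C\kappa/n$.

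For the array $a^1$ and $i\in I_k$, the term $\ell_i$ is the centered version of
$$\frac2{n\mu_1}\Big\{\frac{1-\bar\rho_1}{n-1}(ng_1-g_{1,k})-g_{1,k}\Big\}(X_i)=\frac{n-1}{(n-1+\rho_1)^2}\,\psi_1(X_i,k)+\text{constant}.$$
The same holds for $a^2$. The factor on the right is within $C/n^2$ of $1/n$. Each $\psi_s$ has standard deviation at most $C\kappa$ within every class. Hence $\sqrt n\,\sigma\ge\tau_w-C\kappa/n$.

If $\tau_w<2C\kappa/n$, the claimed bound is trivial. Otherwise $\sqrt n\,\sigma\ge\tau_w/2$, and
$$L+\lambda+\eta\le\frac C{\sqrt n}\Big(\frac{\kappa^2}{\tau_w^2}+\frac\kappa{\tau_w}+\kappa+\frac{\kappa^2}{\tau_w}\Big)\le\frac{C\kappa^3}{\tau_w^2\sqrt n},$$
since $\tau_w\le C\kappa$ and $\kappa\ge1$. Theorem 2.3(a) completes the proof. ∎
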